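# A Short Proof of the Monotonicity of the Held-Karp Heuristic under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The central theorem of Williamson's 1990 thesis says that, under the triangle inequality, deleting nodes from a Traveling Salesman instance cannot increase the Held-Karp bound. We give one short proof for both symmetric and asymmetric costs. It assigns an explicit Lagrangean multiplier to the node being deleted and then reattaches that node's children in a 1-arborescence. It needs no splitting-off, uncrossing, or complementary slackness.

We also derive the two guarantees that the thesis obtains from monotonicity. On $n\ge3$ nodes with the triangle inequality, the bound is at least $\mathcal{OPT}/\lceil\log_2 n\rceil$, and it is at least $\frac23\mathcal{OPT}$ if the costs are symmetric. For the latter result, due to Wolsey, a second explicit choice of multipliers removes the need for the matching polytope or the $T$-join polyhedron.

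## 1 Introduction

### 1.1 General Background

An instance of the Traveling Salesman Problem (TSP) has a node set $V=\{1,\dots,n\}$, with $n\ge2$, and a real cost $c_{ij}$ for each arc $(i,j)$ with $i\ne j$. We write $\mathcal{OPT}$ for the least cost of a tour that visits every node once. The instance is *symmetric* if $c_{ij}=c_{ji}$ for all arcs. It obeys the *triangle inequality* if $c_{ij}\le c_{ik}+c_{kj}$ for all distinct $i,j,k$.

When $n\ge3$, adding the triangle inequalities $c_{ik}\le c_{ij}+c_{jk}$ and $c_{jk}\le c_{ji}+c_{ik}$ gives $c_{ij}+c_{ji}\ge0$. In such an instance, any closed walk through all the nodes can be shortcut to a tour of no greater cost, and symmetric costs are non-negative.

Held and Karp [11] introduced a lower bound $\mathcal W$ on $\mathcal{OPT}$. Under the triangle inequality, Wolsey [23] proved that $\mathcal W\ge\frac23\mathcal{OPT}$ for symmetric instances, and Williamson [22] proved that $\mathcal W\ge\mathcal{OPT}/\lceil\log_2n\rceil$ without symmetry. Much longer arguments have since improved both bounds. Karlin, Klein, and Oveis Gharan [12] obtained a constant slightly above $\frac23$. Svensson, Tarnawski, and Végh [19] obtained a constant in the asymmetric case, which Vygen [21] has raised above $\frac1{15}$. Our concern is the structural theorem from which the thesis [22] derives the two classical bounds.

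### 1.2 The Held-Karp Heuristic

An *arborescence* is a spanning tree directed away from node 1. A *1-arborescence* is an arborescence together with one arc entering node 1. Equivalently, it is an arc set in which every node has indegree one and can be reached from node 1.

Given multipliers $\alpha\in\mathbb R^V$, define the *reduced costs*
$$\bar c_{ij}=c_{ij}+\alpha_i-\alpha_j .$$
These obey the triangle inequality whenever $c$ does. A 1-arborescence $A$ has reduced cost
$$\bar c(A)=c(A)+\sum_i\alpha_i\,(\mathrm{out}_A(i)-1),\tag{1.1}$$
where $\mathrm{out}_A(i)$ is the outdegree of $i$. Let $w(\alpha)$ be the minimum of $\bar c(A)$ over all 1-arborescences. The Held-Karp heuristic returns $\max_\alpha w(\alpha)$.

The same value is given by the *Subtour LP*:
$$
\begin{aligned}
\mathcal W=\text{minimize}\quad&\sum_{i\ne j}c_{ij}x_{ij}\\
\text{subject to:}\quad&\sum_jx_{ij}=\sum_jx_{ji}=1,&&i\in V,\\
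&\sum_{i,j\in S}x_{ij}\le|S|-1,&&\emptyset\ne S\subsetneq V,\\
&x\ge0.
\end{aligned}\tag{1.2}
$$

**Theorem 1.2.1 (Held, Karp [11])** *For arbitrary costs, $\mathcal W=\max_\alpha w(\alpha)$. In particular, the maximum does not depend on which node is numbered 1.*

Let $\mathcal W_O$ be the value of (1.2) on a subset $O\subseteq V$. The program is feasible when $|O|\ge2$. *Monotonicity* is the statement that $\mathcal W_O\le\mathcal W$ under the triangle inequality. It appears as Theorems 2.2.4 and 3.2.3 of [22]; the symmetric case is joint work with Shmoys [18].

We know of two earlier methods of proof.

- The method of [18, 22] is the closest to ours, since it also extends optimal multipliers to one more node. It needs that node to have degree exactly two in a minimum 1-tree, which it arranges by varying the multiplier and following the greedy algorithm through its ties. A separate complementary slackness argument handles the case in which shortcutting would duplicate an edge. The asymmetric case repeats these steps with two multipliers per node.
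- Goemans and Bertsimas [10] work with the linear program. They scale a solution to an Eulerian multigraph and apply Lovász's splitting-off theorem [13]; a directed version serves for asymmetric costs (see [20]). Here the work lies in the splitting-off theorem, which analyzes how tight cuts cross in order to find a pair of edges that can safely be shortcut.

Our proof does not control the degree of the deleted node and does not examine any cuts. We choose the node's multiplier so that its cheapest entering arc has reduced cost zero. That arc can then be reused for free in as many shortcuts as we need. The formula for the multiplier has the form of McShane's extension of Lipschitz functions [14], and making the cheapest entering arc free is familiar from arborescence algorithms [3, 6]. We have not seen either used to prove monotonicity.

The usual proofs of Wolsey's bound rely on Edmonds' description of the matching polytope [5] (see [15] for a short proof) or on the Edmonds-Johnson description of the $T$-join polyhedron [7]. We replace these theorems by one alternating-path exchange.

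Section 2 treats asymmetric costs, and the whole monotonicity argument is in Section 2.2. Section 3 treats symmetric costs. No lemma of [22] is assumed. Beyond elementary graph theory, we quote only linear programming duality, for Theorem 1.2.1, and Birkhoff's theorem, for the logarithmic guarantee.

## 2 The Asymmetric Case with Triangle Inequality

### 2.1 Equivalence of the Two Definitions

Theorem 1.2.1 is classical background, as it is in [22], and it does not involve the triangle inequality. We need it only to identify the heuristic with the linear program and to choose node 1 freely. We include the standard proof for completeness. Write $x(\delta^-(S))$ for the sum of $x$ over the arcs entering $S$.

**Lemma 2.1.1 (Edmonds [6])** *Let $d,x\ge0$ be vectors on the arcs of a directed multigraph. If $x(\delta^-(S))\ge1$ for every nonempty node set $S$ with $1\notin S$, then some arborescence $B$ has $d(B)\le d\cdot x$.*

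**Proof:** We use induction on the number of nodes. For each $v\ne1$, subtract the least cost of an arc entering $v$ from all arcs entering $v$. Every arborescence loses the same amount, and $d\cdot x$ loses at least that amount. So we may assume that each $v\ne1$ has an entering arc of cost zero, and we pick one such arc for each $v$.

If the chosen arcs form an arborescence, we are done. Otherwise they contain a cycle avoiding node 1. Contract the cycle, apply induction, and expand the resulting arborescence using all but one of the cycle's zero-cost arcs. ∎

**Proof of Theorem 1.2.1:** Given the degree constraints, the constraint of (1.2) for $S$ says that $x(\delta^-(S))\ge1$.

Let $x$ be feasible, fix $\alpha$, and choose a constant $K$ such that $d=\bar c+K\ge0$. Apply the lemma to the arcs not entering node 1, and add the cheapest arc entering node 1. This gives a 1-arborescence $A$ with $d(A)\le d\cdot x$. Subtracting $nK$ from both sides yields $\bar c(A)\le\bar c\cdot x=c\cdot x$. Thus $w(\alpha)\le\mathcal W$.

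Conversely, $\max_\alpha w(\alpha)$ is the linear program of maximizing $t$ subject to $t\le\bar c(A)$ for every $A$. It is feasible and bounded. By (1.1) and duality, its value is $c\cdot x$ for some convex combination $x$ of 1-arborescences in which every node has outdegree one. All indegrees of $x$ are also one, so $x(\delta^-(S))=x(\delta^-(V\setminus S))$ for $\emptyset\ne S\subsetneq V$. Every 1-arborescence enters whichever of these two sets omits node 1. Hence $x$ is feasible for (1.2), and $c\cdot x\ge\mathcal W$. ∎

### 2.2 Monotonicity of Solutions

We first show that a node whose cheapest entering arc is free can be removed, whatever its outdegree.

**Lemma 2.2.1** *Let $\bar c$ obey the triangle inequality. Suppose that $\bar c_{in}\ge0$ for all $i\neq n$ and that $\bar c_{un}=0$ for some $u\notin\{1,n\}$. Then for every 1-arborescence $A$ on $V$ there is a 1-arborescence $A'$ on $V\setminus\{n\}$ with $\bar c(A')\le\bar c(A)$.*

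**Proof:** Let $P$ be the path from 1 to $u$ in $A$, and let $(p,n)$ be the arc of $A$ entering $n$. We change $A$ in two steps.

1. If $P$ passes through $n$, along $(p,n)$ and $(n,q)$, replace these two arcs by $(p,q)$. Otherwise delete $(p,n)$. The cost does not increase, since $\bar c_{pq}\le\bar c_{pn}+\bar c_{nq}$ and $\bar c_{pn}\ge0$.
2. Replace each remaining arc $(n,j)$ by $(u,j)$. Here $j\ne u$, because an arc $(n,u)$ would lie on $P$ and would have been removed in step 1. The cost does not increase, since $\bar c_{uj}\le\bar c_{un}+\bar c_{nj}=\bar c_{nj}$.

Every node of $V\setminus\{n\}$ still has indegree one. The nodes of $P$ other than $n$, including $u$, can still be reached from node 1. Hence so can every former child of $n$, and therefore every node of $V\setminus\{n\}$. ∎

**Theorem 2.2.2** *If $c$ obeys the triangle inequality, then $\mathcal W_O\le\mathcal W$ for every $O\subseteq V$ with $|O|\ge2$.*

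**Proof:** By deleting one node at a time and renumbering, we may assume that $O=V\setminus\{n\}$. Take optimal multipliers $\alpha$ for $O$. Node 1 has outdegree at least one in every 1-arborescence, so by (1.1) the multipliers remain optimal if we increase $\alpha_1$. Increase it until the minimum in
$$\alpha_n:=\min_{i\in O}\,(\alpha_i+c_{in})\tag{2.1}$$
is attained at some $u\ne1$.

With this choice of $\alpha_n$, we have $\bar c_{in}\ge0$ for all $i\in O$ and $\bar c_{un}=0$. Apply Lemma 2.2.1 to a 1-arborescence $A$ on $V$ of minimum reduced cost. Since $\alpha$ is optimal on $O$,
$$\mathcal W_O\le\bar c(A')\le\bar c(A)=w(\alpha)\le\mathcal W.\qquad∎$$

As in [22], the repeated-assignment method of Frieze, Galbiati, and Maffioli [8] turns monotonicity into a guarantee.

**Corollary 2.2.3** *If $n\ge3$ and $c$ obeys the triangle inequality, then $\mathcal{OPT}\le\lceil\log_2n\rceil\,\mathcal W$.*

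**Proof:** An optimal solution of (1.2) on a set $O$ with $|O|\ge2$ is a doubly stochastic matrix with zero diagonal. By Birkhoff's theorem [1], every doubly stochastic matrix is a convex combination of permutation matrices. So $O$ can be covered by disjoint cycles, each with at least two nodes, of total cost at most $\mathcal W_O\le\mathcal W$.

Start with $O=V$, take such a cover, keep one node from each cycle, and repeat until one node is left. There are at most $\log_2n$ rounds. The cycles from all rounds form a connected Eulerian multigraph, whose Eulerian circuit can be shortcut to a tour. Since $\mathcal W\ge\mathcal W_{\{1,2\}}=c_{12}+c_{21}\ge0$, this tour costs at most $\lceil\log_2n\rceil\,\mathcal W$. ∎

## 3 The Symmetric Case with Triangle Inequality

### 3.1 Monotonicity of Solutions

For symmetric costs and $n\ge3$, the *undirected* Subtour LP has a variable $y_e\in[0,1]$ for each edge. It minimizes $\sum_ec_ey_e$, subject to the edges at each node summing to 2 and the edges inside each nonempty $S\subsetneq V$ summing to at most $|S|-1$.

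**Corollary 3.1.1** *Let $c$ be symmetric and obey the triangle inequality. Then the value of the undirected Subtour LP on any $O\subseteq V$ with $|O|\ge3$ is at most its value on $V$.*

**Proof:** A feasible $y$ gives a solution $x_{ij}=x_{ji}=y_{ij}/2$ of (1.2). A feasible $x$ gives an undirected solution $y_{ij}=x_{ij}+x_{ji}$, where $y_{ij}\le1$ is the constraint for $S=\{i,j\}$. Both maps preserve cost, so the two programs have the same value and Theorem 2.2.2 applies. ∎

### 3.2 Connections to the Matching Problem

To obtain Wolsey's guarantee, we must bound the cost of a perfect matching by half the Held-Karp value. Again we write down the multipliers. The multiplier of $v$ will be the least cost of matching all nodes other than 1 and $v$.

Quantities of this kind are known to encode the dual of the matching problem. Cygan, Gabow, and Sankowski [4] add them to the edge weights in order to recover the blossoms of Edmonds' dual solution, and Sebő [17] uses related distances for $T$-joins. We need only one inequality about them, which we prove directly. The exchange step comes from the standard proof of Gallai's lemma ([9]; see [16], Chapter 24).

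**Lemma 3.2.1** *Let $h$ be real edge weights on the complete graph with $2m+1$ nodes, and let $\mu_k$ be the least weight of a matching with $k$ edges. Suppose that each node $z$ is missed by some $m$-edge matching $M_z$ of weight $\mu_m$. Then every spanning tree $F$ has $h(F)\ge2\mu_m$.*

**Proof:** List the edges of $F$ as $e_1,\dots,e_{2m}$ in non-decreasing order of weight. We show that
$$\mu_{k+1}\le\mu_k+h(e_{2k+1}),\qquad0\le k<m.\tag{3.1}$$
Summing over $k$ then gives $\mu_m\le h(e_1)+h(e_3)+\dots+h(e_{2m-1})\le\frac12h(F)$.

The spanning forest with edges $e_1,\dots,e_{2k+1}$ has $2m-2k$ components. A $k$-edge matching misses $2m-2k+1$ nodes, so it misses two in the same component. Choose a $k$-edge matching $N$ of weight $\mu_k$, and two nodes $u\ne v$ that it misses, so that the distance from $u$ to $v$ in the forest is as small as possible. Let $z$ be the node after $u$ on the forest path to $v$. If $N$ misses $z$, then adding the edge $uz$ to $N$ proves (3.1).

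Suppose instead that $N$ covers $z$, so that $z\neq v$. Consider the maximal alternating path of $N\triangle M_z$ starting at $z$. It begins with an edge of $N$. It ends with an edge of $M_z$, because $M_z$ covers every node except $z$. Exchanging the two matchings along this path preserves both of their sizes and the sum of their weights. Since each had minimum weight for its size, each still does.

The new $k$-edge matching misses $z$. It covers only one node that $N$ missed, so it also misses $u$ or $v$. But $z$ is closer to each of $u$ and $v$ than they are to one another, which contradicts our choice. ∎

**Lemma 3.2.2** *Let $c$ be symmetric, let $n\ge2$ be even, and let $\mathcal M$ be the least cost of a perfect matching. Then $2\mathcal M\le\mathcal W$.*

**Proof:** Let $U=V\setminus\{1\}$. For $v\in U$, let $\alpha_v$ be the least cost of a perfect matching on $U\setminus\{v\}$. Then $c_{1v}+\alpha_v\ge\mathcal M$.

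Put $\sigma=\sum_{v\in U}\alpha_v$, and give the edges within $U$ the weights $h_{ij}=c_{ij}+\alpha_i+\alpha_j$. A perfect matching $N$ on $U\setminus\{v\}$ has weight $c(N)+\sigma-\alpha_v$. The minimum of this weight is $\sigma$, whichever $v$ we choose. By Lemma 3.2.1, every spanning tree $F$ of $U$ has $h(F)\ge2\sigma$.

By (1.1), we can take $\alpha_1$ so large that node 1 has outdegree one in a minimum 1-arborescence $A$. Then $A$ consists of arcs $(1,a)$ and $(b,1)$, possibly with $a=b$, and an orientation of a spanning tree $F$ of $U$. All indegrees are one, so $\mathrm{out}_A(v)-1$ is the total degree of $v$ minus 2. Hence (1.1) gives
$$\mathcal W\ge\bar c(A)=(c_{1a}+\alpha_a)+(c_{1b}+\alpha_b)+h(F)-2\sigma\ge2\mathcal M.\qquad∎$$

We finish with Christofides' construction [2], as in [18, 22, 23].

**Theorem 3.2.3 (Wolsey [23])** *If $n\ge3$ and $c$ is symmetric and obeys the triangle inequality, then $\mathcal W\ge\frac23\mathcal{OPT}$.*

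**Proof:** The costs are non-negative, so a minimum-cost 1-arborescence contains a spanning tree of cost at most $w(0)\le\mathcal W$. Let $O$ be the set of odd-degree nodes of this tree; its size is even and at least two. By Lemma 3.2.2 and Theorem 2.2.2, $O$ has a perfect matching of cost at most $\frac12\mathcal W_O\le\frac12\mathcal W$. The tree and the matching together form a connected Eulerian multigraph. Shortcutting its Eulerian circuit gives a tour of cost at most $\frac32\mathcal W$. ∎

## 4 Conclusions and Open Problems

Under the triangle inequality, monotonicity follows from formula (2.1) and two changes to a 1-arborescence, with or without symmetry. The extension step does not need optimal multipliers. Any multipliers for a subset of at least two nodes can be extended, after raising $\alpha_1$, to multipliers for the whole instance that certify at least the same lower bound. This takes $O(n)$ arithmetic operations per added node.

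In Section 3.2, the tree and the matching are bounded using different multipliers. It would be interesting to know whether multipliers chosen for both together can give a short proof of a guarantee above $\frac23$.
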